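\documentclass[12pt]{article}
\usepackage[textwidth=6in,top=1.2in,bottom=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Model selection for doubly robust functionals\\ beyond the product rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
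\maketitle

\begin{abstract}
Guarantees for doubly robust estimators usually bound the bias by a product of two nuisance errors, and are uninformative when both errors are large. We prove an oracle inequality in terms of the bias of the functional itself. The candidates are finite-dimensional linear models, which need not be nested and may be exponentially many. We assume that sums of candidates either consist of sub-Gaussian functions, or have bounded leverage and bounded projections. The stable bias of a candidate is the largest bias among its enlargements by at most $r$ other candidates. With high probability, and up to $o(n^{-1/2})$, the conditional bias of our estimator is at most the smallest sum of a stable bias and a penalty, with leading constant one. For $M$ sub-Gaussian candidates of dimension $d$, with $d+\log M$ below $n$ by a power of $\log n$, the penalty is $\{(d+\log M)\log M\}^{1/2}/n+\{\log M/(rn)\}^{1/2}$ up to powers of $\log n$. A minimax lower bound shows that both terms are needed. If the oracle bound is $o(n^{-1/2})$ and the variance does not degenerate, Wald intervals are valid after selection. As an application, we obtain root-$n$ inference for a counterfactual mean under sparse linear confounding, in a model where neither nuisance parameter has a uniformly consistent estimator. The procedure uses exhaustive search.
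\end{abstract}

\noindent{\bf keywords} Confounder Selection, Doubly Robust, Minimax Rate, Model Selection, Oracle Inequality

\section{Introduction}\label{sec:intro}

In regression, a model chosen from the data can predict almost as well as the best candidate, whether or not any candidate is correct. One would like the same guarantee when the models describe nuisance parameters and the target is a functional such as an average treatment effect. The best model for this purpose may predict poorly. It has to capture what treatment and outcome have in common, and may omit most of what explains either one.

\citet{cui} posed this problem for doubly robust functionals. Since the bias of a candidate cannot be estimated directly, they followed \citet{robins07} and measured how far the estimate moves when one nuisance learner is exchanged for another. They showed that cross-validation nearly minimizes this pseudo-risk, and obtained consistency under ordering conditions on the learners. Their analysis leaves three questions open. Does insensitivity to perturbation yield an oracle inequality for the actual error? What does the search cost? Can one report a root-$n$ confidence interval afterwards?

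The sharpest results since then judge a model by its approximation errors for the two nuisance parameters. Double machine learning \citep{dml} has a remainder bounded by the product of the prediction errors, which is optimal when only those errors are known \citep{bkw}. For the partially linear model, \citet{gu1} and \citet{gu2} separate approximation from stochastic error. With a common hypothesis class, the remainder in \citet{gu2} is the product of the approximation errors plus the squared stochastic error. \citet{hu} establish the minimax rate for two classes and list adaptation over libraries as an open direction. Second and higher order corrections on one linear space leave the product of the errors outside that space \citep{robins08,liu17,newey,shi}, and \citet{liu21} adapt over a nested sequence of spaces. In high-dimensional linear models, root-$n$ inference is available if both regressions are sparse \citep{bch}, and in some cases if one is \citep{bradic}; see also \citet{wang}. All these guarantees need at least one nuisance parameter to be well approximated.

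In this paper we answer the three questions for libraries of linear models, without that requirement. A model may be spanned by covariates, basis functions, or features and learners fitted on a separate sample. We assume that sums of models satisfy either a sub-Gaussian condition, or bounds on leverage and on projections. The covariate law is unknown, and dimensions must be below $n$ by a power of $\log n$. We measure a model by its \emph{stable bias}: the largest bias for the functional when the model is enlarged by up to $r$ others. This is at most the product of the approximation errors, and it can vanish when both errors are of order one.

Our main result, Theorem~\ref{thm:oracle}, is an oracle inequality for the stable bias with leading constant one. For $M$ sub-Gaussian models of dimension $d$, the remaining error is
\begin{equation}\label{eq:rate}
n^{-1/2}+\frac{\{(d+\log M)\log M\}^{1/2}}{n}+\Big(\frac{\log M}{rn}\Big)^{1/2},
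\end{equation}
with powers of $\log n$ on the last two terms only. Theorem~\ref{thm:lower} shows, for one functional in the class, that no term can be dropped. Insensitivity to a single perturbation therefore leaves a first order cost $(\log M/n)^{1/2}$, whereas insensitivity to many perturbations leaves a second order cost. Theorem~\ref{thm:clt} gives valid Wald intervals when the oracle bound is $o(n^{-1/2})$ and the variance is nondegenerate. For comparison, the squared stochastic error in \citet{gu2} is of order $(d+\log M)/n$ for such a library, so that result needs $d$ below $n^{1/2}$, while ours allows $d$ close to $n$ when $M$ is polynomial in $n$. That result does, however, cover nonlinear classes that ours does not.

Several ingredients come from earlier work. The view that adjustment should target the bias of the functional underlies collaborative double robustness \citep{ctmle} and the stability-based confounder selection of \citet{loh}. Combining estimators built for pairs of models follows work on linear functionals over unions of convex sets \citep{cailow,jn}. Our estimators for a fixed model use the Neumann series idea of \citet{liu17} and the double cross-fitting of \citet{newey}. The second term of \eqref{eq:rate} has the form found for quadratic functionals by \citet{lm}. The main new step is Lemma~\ref{lem:sat}. It learns, from $O(\log n)$ rounds of fresh data, a space that no further models can improve by much at the population level. The step resembles the energy increment argument for regularity lemmas \citep{fk}, and it removes first order noise as the balancing step of \citet{gu1} does.

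\section{A class of doubly robust functionals}\label{sec:class}

Let $O_1,\ldots,O_n$ be independent copies of $O$, which includes covariates $X$. As in \citet{robins08} and \citet{cui}, fix known functions $h_1,\ldots,h_4$ of $O$. For functions $f,g$ of $X$, put
\[
H(f,g)=f(X)g(X)h_1+g(X)h_2+f(X)h_3+h_4 .
\]
We treat the case in which $h_1$ has a constant sign. After changing the sign of $H$ if necessary, $w=-h_1\ge0$. The nuisance parameters and the target are
\[
p=\frac{E(h_2\mid X)}{E(w\mid X)},\qquad b=\frac{E(h_3\mid X)}{E(w\mid X)},\qquad \psi=E\{H(p,b)\}.
\]
Write $\|Z\|_{\sg}=\inf\{a>0:E\exp(Z^2/a^2)\le2\}$ for the sub-Gaussian norm.

\begin{assumption}\label{as:h}
For a constant $\kappa\ge1$, we have $0\le w\le\kappa$ and $E(w\mid X)\ge1/\kappa$, and each of $\|h_2\|_{\sg}$, $\|h_3\|_{\sg}$ and $\|h_4\|_{L^4}$ is at most $\kappa$.
\end{assumption}

Let $\ip fg=E(wfg)$, with norm $\|\cdot\|$. Under Assumption~\ref{as:h}, $p$ and $b$ are sub-Gaussian, and $\|p\|^2+\|b\|^2\le Q$ for a constant $Q$ depending only on $\kappa$. Expanding $H$ gives $\psi=E(h_4)+\ip pb$ and the double robustness identity
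\begin{equation}\label{eq:dr}
\psi-E\{H(f,g)\}=\ip{p-f}{b-g}.
\end{equation}

We use two examples. For a binary treatment $A$, the choice $(w,h_2,h_3,h_4)=(A,1,AY,0)$ gives $p=1/\pr(A=1\mid X)$ and $b=E(Y\mid A=1,X)$. Then $\psi=E\{b(X)\}$ is the counterfactual mean under the usual identifying assumptions. For real-valued $A$, the choice $(1,A,Y,0)$ gives the expected product of conditional expectations,
\begin{equation}\label{eq:prod}
\psi=E\{E(A\mid X)E(Y\mid X)\}.
\end{equation}

\section{Challenges of selecting a model by its bias}\label{sec:challenge}

The library consists of finite-dimensional linear spaces $V_1,\ldots,V_M$ of functions of $X$. For $S\subset\{1,\ldots,M\}$ let $V_S=\sum_{m\in S}V_m$, with $V_\emptyset=\{0\}$. Let $p_S$ and $b_S$ be the orthogonal projections of $p$ and $b$ on $V_S$. Adjusting for $V_S$ estimates
\[
\psi_S=E\{H(p_S,b_S)\}=E(h_4)+\ip{p_S}{b_S}=\psi-\ip{p-p_S}{b-b_S}.
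\]
We abbreviate the subscript $\{m\}$ to $m$. The natural oracle is $\min_m|\psi_m-\psi|$, but it cannot be approached even with two candidates.

\begin{proposition}\label{prop:no}
Consider \eqref{eq:prod}. For every $n$ there are a covariate space and two one-dimensional models with the following property. For every estimator $\widetilde\psi$, some Gaussian law with $\var(A)=\var(Y)=1$ has $\min_m|\psi_m-\psi|=0$ and $\pr(|\widetilde\psi-\psi|\ge1/16)\ge1/3$.
\end{proposition}

The difficulty is that a model may be unbiased through a cancellation that the data cannot reveal. We therefore ask that its bias stay small under enlargement. For $r\in\{1,2,\ldots,\infty\}$, define the \emph{stable bias}
\[
B_r(m)=\max\{|\psi_S-\psi|:\ m\in S,\ |S|\le r+1\}.
\]
Since enlarging a space reduces the distance to it,
\begin{equation}\label{eq:product}
|\psi_m-\psi|\le B_r(m)\le\|p-p_m\|\,\|b-b_m\|.
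\end{equation}
Also, $B_r(m)$ is at most $|\psi_m-\psi|$ plus the range of $\psi_S$ over the enlargements of $m$. This range is the counterpart here of the square root of the pseudo-risk of \citet{cui}. If the models are the spans of all pairs consisting of a fitted learner for $p$ and one for $b$, then by \eqref{eq:product}, $\min_mB_r(m)$ is at most the product of the two smallest learner errors.

Let $J=\lceil\log_2n\rceil$. The analyst chooses $r$ and weights $x_1\le\cdots\le x_M$ with $\sum_me^{-x_m}\le1/n$; one choice is $x_m=\log(nM)$.

\begin{assumption}\label{as:V}
For every $S$ with $|S|\le r+1$, no nonzero element of $V_S$ vanishes almost surely. In addition, one of the following holds, and the analyst knows which.
\begin{enumerate}
\item[(a)] $\|f(X)\|_{\sg}\le\kappa\|f\|$ for all such $S$ and all $f\in V_S$. In this case fix $d_1\le\cdots\le d_M$ with $\dim V_m\le d_m$, and put $c_m=d_m+x_m$.
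\item[(b)] For a known $\Lambda\ge1$, $\sup|f|\le\Lambda^{1/2}\|f\|$ for all such $S$ and all $f\in V_S$, and $|h_2|,|h_3|,|p_S|,|b_S|\le\kappa$. In this case put $c_m=\Lambda x_m$.
\end{enumerate}
In either case, $c_M\le n/J^4$.
\end{assumption}

Condition (a) covers Gaussian features with an arbitrary nonsingular covariance matrix. Condition (b) is intended for localized bases such as splines, which are not uniformly sub-Gaussian. It imposes on sums of models the kind of bounds commonly imposed on a single series space. The library, $r$ and $\Lambda$ may depend on $n$.

\section{Model selection via a minimax criterion}\label{sec:method}

\subsection{The population criterion}

Fix $S$ with $|S|\le r-1$, and consider the symmetric table with entries $\psi_{S\cup\{m,m'\}}$. Every entry in row $m$ or column $m$ is within $B_r(m)$ of $\psi$. Hence
\[
\Big|\min_m\max_{m'}\psi_{S\cup\{m,m'\}}-\psi\Big|\le\min_mB_r(m).
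\]
With $S=\emptyset$, estimating all entries may incur an error of order $(\log M/n)^{1/2}$. We will choose $S$ so that the entries have nearly the same influence function. Their common sampling error then passes through the minimum and maximum without being inflated.

The relevant quantity is the gain from adding a set $T$ of models,
\[
g_S(T)=\|p_{S\cup T}-p_S\|^2+\|b_{S\cup T}-b_S\|^2 .
\]
By Pythagoras' theorem, this is the increase in $\|p_S\|^2+\|b_S\|^2$ when $T$ is added. Give model $m$ the price and penalty
\[
q_m=\frac{J^8c_m}{n}+\frac Jr,\qquad \pen(m)=J^2\Big(\frac{x_mq_m}{n}\Big)^{1/2}.
\]
Both are nondecreasing in $m$. Write $q(T)$, $c(T)$ and $x(T)$ for sums over $m\in T$. We call $S$ \emph{saturated} if $|S|\le r-1$ and $g_S(T)\le3q(T)$ for every $T$.

\subsection{Multi-fold estimators}\label{sec:folds}

Set aside $6J^2+17J+11$ disjoint folds of size $N=\lfloor n/J^3\rfloor$, and call their union $\cA$. The other $n_1=n\{1-o(1)\}$ observations form the estimation sample, with empirical measure $\PP_{n_1}$.

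To treat both nuisance parameters together, adjoin two formal vectors $e_p,e_b$ to the span of the library. For $y=f+\alpha e_p+\beta e_b$ and $z=f'+\alpha'e_p+\beta'e_b$, let
\begin{equation}\label{eq:G}
G(y,z)=E\{wff'+h_2(\alpha f'+\alpha'f)+h_3(\beta f'+\beta'f)\}.
\end{equation}
Then $p_S$ is the element of $V_S$ with $G(e_p-p_S,f)=0$ for all $f\in V_S$, and similarly for $b_S$. Each fold gives an empirical version of the symmetric bilinear form $G$.

Given symmetric forms $\Gamma_0,\ldots,\Gamma_J$, a subspace $U$ and a vector $y$, set $u_{-1}=0$ and define $u_j\in U$ by
\begin{equation}\label{eq:iter}
\Gamma_0(u_j-u_{j-1},u)=\Gamma_j(y-u_{j-1},u)\quad\text{for all }u\in U,\qquad j=0,\ldots,J.
\end{equation}
Put $\wh\Pi y=u_J$. This is least squares followed by $J$ corrections on fresh data. If $\Gamma_0$ is singular on $U$, let $\wh\Pi$ be a fixed linear projection onto $U$. In both cases $\wh\Pi$ is linear and is the identity on $U$.

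A \emph{batch} is a list of $2J+3$ independent forms. It supplies two independent maps $\wh\Pi,\wh\Pi'$ and one further form $\Gamma_*$. The \emph{reduced form} $\Gamma^U$ is the symmetrization of
\[
(y,z)\mapsto\Gamma_*(y-\wh\Pi y,\,z-\wh\Pi'z).
\]
It vanishes when either argument is in $U$, so it is a form on the quotient by $U$. The batch also supplies the statistic
\begin{equation}\label{eq:I}
\wh I=\Gamma_*(e_p,e_b)-\Gamma_*(e_p-\wh\Pi e_p,\,e_b-\wh\Pi'e_b).
\end{equation}
For a batch of folds and $U=V_S$, write $\wh p_S=\wh\Pi e_p$ and $\wh b_S=\wh\Pi'e_b$.

We now define estimators $\wh g_S(T)$ of the gain and $\wh I_S(T)$ of $\psi_{S\cup T}-\psi_S$. Under (a), take $U=V_S$ and use one batch to compute
\[
\wh g_S(T)=\sum_{y\in\{e_p,e_b\}}\ \sup_{v\in V_{S\cup T}}\{2\Gamma^U(y,v)-\Gamma^U(v,v)\},
\]
replacing an infinite value by zero. For $\wh I_S(T)$, use $2J+3$ batches to obtain $2J+3$ independent copies of $\Gamma^U$. These are themselves a batch on the quotient space, and $\wh I_S(T)$ is its statistic \eqref{eq:I} for the subspace $V_{S\cup T}/V_S$.

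Under (b), direct differences suffice. With all fits taken from one batch, and $\PP_*$ the empirical measure of its last fold, let
\begin{align*}
\wh g_S(T)&=\PP_*\big[w\{(\wh p_{S\cup T}-\wh p_S)^2+(\wh b_{S\cup T}-\wh b_S)^2\}\big],\\
\wh I_S(T)&=\PP_*\{H(\wh p_{S\cup T},\wh b_{S\cup T})-H(\wh p_S,\wh b_S)\}.
\end{align*}

The procedure has three steps. Each step, and each round of the first step, uses new folds.
\begin{enumerate}
\item Put $S_0=\emptyset$. For $j=1,\ldots,J$, choose $T_j$ to maximize
\[
\wh g_{S_{j-1}}(T)-(1+j/J)\,q(T)
\]
over all $T$ with $q(T)\le J/2$, and put $S_j=S_{j-1}\cup T_j$. Let $\wh S=S_J$.
\item Compute
\[
\wh\Delta=\min_m\max_{m'}\big[\wh I_{\wh S}(\{m,m'\})+\pen(m)-\pen(m')\big].
\]
\item Compute $\wh p=\wh p_{\wh S}$ and $\wh b=\wh b_{\wh S}$, and return $\wh\psi=\PP_{n_1}H(\wh p,\wh b)+\wh\Delta$.
\end{enumerate}

\section{Theoretical results}\label{sec:theory}

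From now on, $C$ and $n_0$ denote constants depending only on $\kappa$, and $C$ may change from line to line. All proofs are in the Appendix.

\subsection{Saturation of the selected space}

\begin{lemma}\label{lem:sat}
Under Assumptions~\ref{as:h} and \ref{as:V}, for $n\ge n_0$, the set $\wh S$ is saturated and satisfies $q(\wh S)\le2Q$ with probability at least $1-CJ/n$.
\end{lemma}

The conclusion concerns population gains, and its tolerance depends only on the models being added. The analysis of a single penalized fit would leave an error that grows with the price of the whole selected set. Adding models one at a time would require a fresh sample for each addition. In Step 1 the penalty increases slightly in each round. This keeps the next addition small relative to the error that remains, and the error decreases geometrically.

\subsection{Oracle inequality for the proposed estimator}

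\begin{theorem}\label{thm:oracle}
Under Assumptions~\ref{as:h} and \ref{as:V}, for $n\ge n_0$, with probability at least $1-CJ/n$ we have $\var(\wh\psi\mid\cA)\le C/n$ and
\[
|E(\wh\psi\mid\cA)-\psi|\le\min_{1\le m\le M}\{B_r(m)+3\,\pen(m)\}+C(nJ)^{-1/2}.
\]
Here
\[
\pen(m)\le J^6\,\frac{(x_mc_m)^{1/2}}{n}+J^{5/2}\Big(\frac{x_m}{rn}\Big)^{1/2}.
\]
\end{theorem}

The procedure uses no information about the size of any bias or approximation error. Suppose, for example, that $M$ is polynomial in $n$, $x_m=\log(nM)$ and $r=J^7$. Every penalty is then $o(n^{-1/2})$ provided that $d_M\le n/J^{15}$ under (a), or $\Lambda\le n/J^{15}$ under (b). Under (a) with $r=\infty$ and bounded dimensions, the same is true for $M\le\exp(n^\gamma)$ with any fixed $\gamma<1/2$.

\begin{remark}
The procedure can start from arbitrary bounded fits $p^0,b^0$ obtained on a separate sample. Indeed, $(f,g)\mapsto H(p^0+f,b^0+g)$ belongs to the class of Section~\ref{sec:class}, with the same target and with nuisance parameters $p-p^0$ and $b-b^0$. For this problem, every stable bias is at most the product bound $\|p-p^0\|\,\|b-b^0\|$ of the initial fits.
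\end{remark}

\begin{remark}
Theorem~\ref{thm:oracle} describes what is statistically possible. Step 1 searches over subsets of the library, the powers of $J$ have not been optimized, and $n_0$ is large. We make no claim about computational efficiency or performance at moderate sample sizes.
\end{remark}

\subsection{Optimality of the penalty}

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:prod}. For every $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ with the following property. Let $d\ge1$, $M\ge16$, $d+\log M\le n$ and $1\le r\le\infty$. There are a library of $M$ models of dimension at most $d$, and a number $\rho$ at least $c_\varepsilon$ times \eqref{eq:rate}, such that
\[
\inf_{\widetilde\psi}\ \sup_P\ \pr_P(|\widetilde\psi-\psi|\ge\rho)\ge1/3 .
\]
The supremum is over Gaussian laws that satisfy Assumption~\ref{as:h} and the sub-Gaussian condition in Assumption~\ref{as:V}(a) with $\kappa=2$, and for which $\min_mB_r(m)\le\varepsilon\rho$.
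\end{theorem}

Thus, for sub-Gaussian libraries with a common dimension bound, Theorem~\ref{thm:oracle} is minimax optimal up to powers of $\log n$. Because $\varepsilon$ is arbitrary, allowing a larger fixed constant in front of $B_r(m)$ would not permit a smaller order of penalty. In particular, for fixed $r$ and $M\to\infty$, no oracle inequality for $B_r$ has a remainder of order $n^{-1/2}$.

\section{Valid inference after selection}\label{sec:inference}

Let $\wh v$ be the sample variance of $H(\wh p,\wh b)$ in the estimation sample.

\begin{theorem}\label{thm:clt}
Consider any sequence of laws and libraries satisfying Assumptions~\ref{as:h} and \ref{as:V} with a fixed $\kappa$. Suppose that $\var\{H(p_S,b_S)\}\ge1/\kappa$ for every saturated $S$, and that
\[
\min_m\{B_r(m)+\pen(m)\}=o(n^{-1/2}).
\]
Then $(n_1/\wh v)^{1/2}(\wh\psi-\psi)\to N(0,1)$ in distribution. If also $\min_m(\|p-p_m\|^2+q_m)\to0$ and $\min_m(\|b-b_m\|^2+q_m)\to0$, then
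\[
\wh\psi=\frac1n\sum_{i=1}^nH(p,b)(O_i)+o_P(n^{-1/2}).
\]
\end{theorem}

Since the sequence is arbitrary, the Wald interval has asymptotically exact coverage uniformly over any classes on which the first set of conditions holds uniformly. The selected set need not converge, the fits need not have limits, and small coefficients need not be separated from zero. The second conclusion shows that the estimator has the nonparametric influence function $H(p,b)-\psi$ when inexpensive models approximate both nuisance parameters.

\section{Application to sparse confounding}\label{sec:application}

Consider the counterfactual mean. Let $X$ consist of $K$ blocks of at most $k$ covariates each; ordinary variable selection has $k=1$. Suppose that the blocks fall into three unknown groups: $s\ge1$ blocks of confounders $X_C$, instruments $X_I$, and outcome predictors $X_P$.

\begin{assumption}\label{as:conf}
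The propensity score is a function of $(X_C,X_I)$ and is at least $1/\kappa$. For affine maps $L_1,L_2$ and a square-integrable function $\phi$,
\[
X_P=L_1(X_C)+\xi,\qquad b(X)=L_2(X_C)+\phi(\xi),
\]
where $\xi$ has mean zero and is independent of $(X_C,X_I)$. The covariance matrix of $X$ is nonsingular, and $\|f(X)\|_{\sg}\le\kappa\|f(X)\|_{L^2}$ for every affine $f$. Finally, $\|Y\|_{\sg}\le\kappa$ and $\var(Y\mid A=1,X)\ge1/\kappa$.
\end{assumption}

The propensity score and $\phi$ need not be sparse or smooth, so neither nuisance parameter can be estimated consistently uniformly over this model.

For each set of $j\ge0$ blocks, take the model of affine functions of those blocks, with $d_m=1+jk$ and $x_m=\log n+(j+1)\log(2K)$. Order the models by $j$, retain those with $d_m+x_m\le n/J^4$, and set $r=\infty$.

\begin{corollary}\label{cor:sparse}
Suppose that Assumption~\ref{as:conf} holds with a fixed $\kappa$ and that
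\[
s^2\{k+\log(nK)\}\log(nK)\,(\log n)^{12}=o(n).
\]
Then $\wh\psi-\psi=O_P(n^{-1/2})$ and $(n_1/\wh v)^{1/2}(\wh\psi-\psi)\to N(0,1)$ in distribution.
\end{corollary}

For $k=1$ the condition is $s\log(nK)(\log n)^6=o(n^{1/2})$. Up to logarithms this is the sparsity requirement of double selection \citep{bch}, but here it counts only the confounders. For bounded $s$ and polynomial $K$, the blocks may have dimension within a power of $\log n$ of $n$.

\appendix
\section{Appendix}

In the proofs of the upper bounds, $n$ is larger than a constant depending on $\kappa$, and $\sigma=(J^3/n)^{1/2}$. The weights satisfy $x_m\ge\log n$ and
\begin{equation}\label{eq:kraft}
\sum_{T\ne\emptyset}e^{-x(T)}=\prod_m(1+e^{-x_m})-1\le2/n .
\end{equation}
If $q(S)\le2Q$, then $c(S)\le2Qn/J^8$ and $|S|<r/2$; in particular $|S|\le r-1$. The main proofs use the auxiliary estimators only through the next lemma.

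\begin{lemma}\label{lem:acc}
Let Assumptions~\ref{as:h} and \ref{as:V} hold, and fix $S$ with $q(S)\le2Q$. For each nonempty $T$ with $|S\cup T|\le r+1$ and $c(T)\le2n/J^4$, with probability at least $1-Ce^{-x(T)}$,
\begin{align}
|\wh g_S(T)^{1/2}-g_S(T)^{1/2}|&\le C\sigma c(T)^{1/2},\label{eq:gain}\\
|\wh I_S(T)-(\psi_{S\cup T}-\psi_S)|&\le C\sigma x(T)^{1/2}\{g_S(T)^{1/2}+\sigma c(T)^{1/2}\}.\label{eq:inc}
\end{align}
Also, with probability at least $1-C/n$,
\begin{align}
\|\wh p_S-p_S\|_{L^8}+\|\wh b_S-b_S\|_{L^8}&\le CJ^{-1/2},\label{eq:L8}\\
|\ip{\wh p_S-p_S}{\wh b_S-b_S}|&\le C(nJ)^{-1/2}+\pen(1).\label{eq:base}
\end{align}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:acc} under condition (a)}

We first work abstractly, because the same argument will be used on a space and on its quotient. Let $(\cE,|\cdot|)$ be a finite-dimensional normed space with a symmetric bilinear form $G$. Let $U$ be a subspace of dimension $D$ on which $G(u,u)=|u|^2$. Define $\Pi y\in U$ by $G(y-\Pi y,u)=0$ for all $u\in U$, and write $y^\perp=y-\Pi y$. The quotient $\cE/U$ carries the norm $|y^\perp|$ and the form $G^U(y,z)=G(y^\perp,z^\perp)$.

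Call a random symmetric form $\Gamma$ \emph{$\nu$-accurate} if, for all fixed $y,z$ and all $t\in[\log n,\nu^{-2}]$,
\[
\pr\{|(\Gamma-G)(y,z)|>\nu t^{1/2}|y||z|\}\le e^{-t}.
\]
The unit sphere of $U$ has a $1/4$-net with at most $9^D$ points. A union bound over the net shows that, if $t\ge\log n$ and $t+5D\le\nu^{-2}$, each of
\begin{equation}\label{eq:net}
\begin{split}
\sup_{u\in U,\,|u|\le1}|(\Gamma-G)(y,u)|&\le2\nu(t+5D)^{1/2}|y|,\\
\sup_{u,u'\in U,\,|u|,|u'|\le1}|(\Gamma-G)(u,u')|&\le2\nu(t+5D)^{1/2}
\end{split}
\end{equation}
holds with probability at least $1-e^{-t}$.

\begin{lemma}\label{lem:fit}
There are absolute constants $a_0,C_0>0$, with $C_0^2a_0\le1$, such that the following holds. Let $\Gamma_0,\ldots,\Gamma_J$ be independent and $\nu$-accurate, with $\nu\ge1/n$. Let $t\ge\log n$ and $\nu^2(D+t)\le a_0$. For fixed $y\in\cE$ and $z\in U$, with probability at least $1-e^{-t}$, the error $\delta=\wh\Pi y-\Pi y$ satisfies
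\[
|\delta|\le C_0\nu(D+t)^{1/2}|y^\perp|,\qquad |G(z,\delta)|\le C_0\nu t^{1/2}|y^\perp||z|.
\]
\end{lemma}

\begin{proof}
Regard $U$ as a Euclidean space with inner product $G$. Let $\Sigma$ be the self-adjoint operator representing $\Gamma_0$ on $U$, and put $R=\mathrm{Id}-\Sigma^{-1}$ when $\Sigma$ is invertible. Let $\delta_j=u_j-\Pi y$. Equation \eqref{eq:iter} gives
\begin{equation}\label{eq:rec}
\delta_0=\Sigma^{-1}\zeta_0,\qquad \delta_j=R\delta_{j-1}+\Sigma^{-1}\zeta_j\quad(1\le j\le J).
\end{equation}
Here $\zeta_0\in U$ represents the functional $(\Gamma_0-G)(y^\perp,\cdot)$, and $\zeta_j$ represents $(\Gamma_j-G)(y^\perp-\delta_{j-1},\cdot)$.

Put $a=2\nu(3t+5D)^{1/2}$, which is at most $1/16$ if $a_0$ is small. Apply \eqref{eq:net} at level $3t$, conditioning at step $j$ on the earlier forms. Outside an event of probability $(J+2)e^{-3t}$, we have $\|\Sigma-\mathrm{Id}\|\le a$, $|\zeta_0|\le a|y^\perp|$ and $|\zeta_j|\le a(|y^\perp|+|\delta_{j-1}|)$. Hence $\|\Sigma^{-1}\|\le2$, $\|R\|\le1/8$ and $|\delta_j|\le|\delta_{j-1}|/4+2a|y^\perp|$. By induction $|\delta_j|\le3a|y^\perp|$ for all $j$, which gives the first bound.

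Iterating \eqref{eq:rec} gives
\[
G(z,\delta_J)=G(R^Jz,\delta_0)+\sum_{j=1}^J(\Gamma_j-G)(y^\perp-\delta_{j-1},\,\Sigma^{-1}R^{J-j}z).
\]
Both arguments of the $j$th summand depend only on earlier forms. Outside a further event of probability $Je^{-3t}$, this summand has absolute value at most $4\nu(3t)^{1/2}8^{-(J-j)}|y^\perp||z|$ for every $j$. The first term has absolute value at most $8^{-J}|y^\perp||z|\le\nu|y^\perp||z|$. Summing gives the second bound. Finally, $(2J+2)e^{-3t}\le e^{-t}$, and we may decrease $a_0$ so that $C_0^2a_0\le1$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Take a batch of $\nu$-accurate forms, with $\nu\ge1/n$ and $\nu^2D\le a_0/2$. The reduced form $\Gamma^U$ is $C_1\nu$-accurate for $G^U$ on $\cE/U$, where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\delta=\wh\Pi y-\Pi y$ and $\delta'=\wh\Pi'z-\Pi z$. Both lie in $U$, so
\[
\Gamma_*(y^\perp-\delta,z^\perp-\delta')-G^U(y,z)=G(\delta,\delta')+(\Gamma_*-G)(y^\perp-\delta,z^\perp-\delta').
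\]
Let $\log n\le t\le(C_1\nu)^{-2}$. If $C_1^2\ge4/a_0$, Lemma~\ref{lem:fit} applies at level $2t$. Apply it first to $\delta'$, and then to $\delta$ conditionally on $\delta'$. This gives $|\delta'|\le|z^\perp|$, $|\delta|\le|y^\perp|$ and $|G(\delta,\delta')|\le C_0\nu(2t)^{1/2}|y^\perp||z^\perp|$. Conditionally on both errors, accuracy of $\Gamma_*$ bounds the last term by $4\nu(2t)^{1/2}|y^\perp||z^\perp|$. Repeat the argument with $y$ and $z$ exchanged, and average. The total failure probability is at most $6e^{-2t}\le e^{-t}$.
\end{proof}

We now prove Lemma~\ref{lem:acc} under (a). Take $\cE=V_{S\cup T}\oplus\mathbb Re_p\oplus\mathbb Re_b$, with $|f+\alpha e_p+\beta e_b|^2=\|f\|^2+\alpha^2+\beta^2$, and take $U=V_S$. The integrand in \eqref{eq:G} has sub-exponential norm at most $C|y||z|$. By Bernstein's inequality \citep{vershynin}, its average over a fold differs from its mean by at most $C(t/N)^{1/2}|y||z|$ with probability at least $1-e^{-t}$, for $1\le t\le N$. Thus each empirical form is $C\sigma$-accurate.

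We have $\sigma^2\dim V_S\le CJ^{-5}$, so Lemma~\ref{lem:reduce} shows that the reduced forms are $C\sigma$-accurate as well. On $\cE/U$, consider the subspace $W=V_{S\cup T}/V_S$ and put $t=x(T)$. Then $G^U(v,v)=|v^\perp|^2$ on $W$. Also $\dim W+t\le c(T)$ and $\sigma^2c(T)\le2/J$. Hence \eqref{eq:net} and Lemma~\ref{lem:fit} apply to $W$.

The projections of $e_p$ and $e_b$ on $W$ are the classes of $\bar p=p_{S\cup T}-p_S$ and $\bar b=b_{S\cup T}-b_S$. They satisfy
\[
\|\bar p\|^2+\|\bar b\|^2=g_S(T),\qquad G^U(\bar p,\bar b)=\psi_{S\cup T}-\psi_S.
\]
The quotient norms of $e_p$, $e_b$, $e_p-\bar p$ and $e_b-\bar b$ are at most $(1+Q)^{1/2}$.

Let $\Sigma_W$ represent $\Gamma^U$ on $W$, and let $\widetilde p,\widetilde b\in W$ represent $\Gamma^U(e_p,\cdot)$ and $\Gamma^U(e_b,\cdot)$. By \eqref{eq:net}, each of $\Sigma_W-\mathrm{Id}$, $\widetilde p-\bar p$ and $\widetilde b-\bar b$ has norm at most $C\sigma c(T)^{1/2}\le1/2$. On this event $\wh g_S(T)=|\Sigma_W^{-1/2}\widetilde p|^2+|\Sigma_W^{-1/2}\widetilde b|^2$. Since $g_S(T)\le Q$, the triangle inequality gives \eqref{eq:gain}.

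Next consider the batch of reduced forms. Write its fits on $W$ as $\bar p+\delta$ and $\bar b+\delta'$, and let $F$ be its last form minus $G^U$. Expanding \eqref{eq:I} gives
\[
\wh I_S(T)-G^U(\bar p,\bar b)=-G^U(\delta,\delta')+F(\bar p+\delta,e_b)+F(e_p-\bar p-\delta,\bar b+\delta').
\]
By Lemma~\ref{lem:fit}, $\delta$ and $\delta'$ have norm at most $C\sigma c(T)^{1/2}$. Conditionally on $\delta'$, the same lemma gives $|G^U(\delta,\delta')|\le C\sigma t^{1/2}|\delta'|$. Conditionally on both errors, accuracy bounds the two terms involving $F$ by $C\sigma t^{1/2}\{g_S(T)^{1/2}+\sigma c(T)^{1/2}\}$. This proves \eqref{eq:inc}. We have used a bounded number of events, each failing with probability at most $e^{-t}$.

Finally, apply Lemma~\ref{lem:fit} to the empirical forms on $V_S\oplus\mathbb Re_p\oplus\mathbb Re_b$, with $U=V_S$ and $t=\log n$. Here $D+t\le Cn/J^8$, so both fitting errors have norm at most $CJ^{-5/2}$. Condition (a) then gives \eqref{eq:L8}. Conditioning on one error bounds their inner product by $C\sigma J^{1/2}J^{-5/2}=C(nJ)^{-1/2}$, which gives \eqref{eq:base}.\qed

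\subsection{Proof of Lemma~\ref{lem:acc} under condition (b)}

Let $t\ge\log n$ satisfy $\Lambda t\le2n/J^4$, and let $U=V_{S'}$ with $|S'|\le r+1$. Write $\|\cdot\|_t$ for the $L^t$ norm over the sampling of folds. Evaluation at a point is a linear functional on $U$ of norm at most $\Lambda^{1/2}$. An orthonormal basis $(\varphi_i)$ therefore has $w\sum_i\varphi_i^2\le\kappa\Lambda$, and $\dim U\le\kappa\Lambda\le n$. By the matrix Chernoff inequality \citep{tropp}, the empirical Gram operator $\Sigma$ of a fold satisfies
\begin{equation}\label{eq:chernoff}
\|\Sigma-\mathrm{Id}\|\le C\sigma(\Lambda t)^{1/2}\le1/8
\end{equation}
with probability at least $1-e^{-t}$.

For independent centered variables $Z_i$, Rosenthal's inequality in the form of \citet{pinelis} states that
\[
\Big\|\sum_iZ_i\Big\|_t\le C\Big\{t^{1/2}\Big(\sum_iEZ_i^2\Big)^{1/2}+t\,\big\|\max_i|Z_i|\big\|_t\Big\}.
\]
Fix $z\in U$. Let $\eta$ be a random function of $O$ that is independent of a given fold. Suppose that $|\eta(O)|\le\bar\eta(X)$, where $\|\bar\eta(\mathsf x)\|_t\le L$ at every point $\mathsf x$. Apply Rosenthal's inequality conditionally on $\eta$. Then integrate, using Minkowski's inequality for the variance term and $N^{1/t}\le e$ for the maximum. Writing $\PP_N$ for the empirical measure of the fold and $P$ for the law of $O$, we obtain
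\begin{equation}\label{eq:ros}
\|(\PP_N-P)(z\eta)\|_t\le CL\|z\|\Big\{\Big(\frac tN\Big)^{1/2}+\frac{t\Lambda^{1/2}}N\Big\}\le CL\sigma t^{1/2}\|z\|.
\end{equation}

Condition on the fold defining $\Gamma_0$, and suppose that it satisfies \eqref{eq:chernoff}. The recursion \eqref{eq:rec} holds for $y=e_p$, with $\|\Sigma^{-1}\|\le2$, $\|R\|\le1/4$ and $\|\delta_0\|\le C\Lambda^{1/2}$. With $\PP_N$ taken on fold $j$, it reads
\[
\ip z{\delta_j}=\ip{Rz}{\delta_{j-1}}+(\PP_N-P)\{(\Sigma^{-1}z)(h_2-wp_{S'}-w\delta_{j-1})\}.
\]
Let $\omega_j=\sup_{z\in U,\|z\|\le1}\|\ip z{\delta_j}\|_t$. Then $\|\delta_j(\mathsf x)\|_t\le\Lambda^{1/2}\omega_j$ at every point. By \eqref{eq:ros} and $\sigma^2\Lambda t\le2/J$,
\[
\omega_j\le\tfrac14\omega_{j-1}+C\sigma t^{1/2}(1+\Lambda^{1/2}\omega_{j-1})\le\tfrac12\omega_{j-1}+C\sigma t^{1/2}.
\]
Since $2^{-J}\omega_0\le C\sigma$, the error $\delta=\wh p_{S'}-p_{S'}$ satisfies
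\begin{equation}\label{eq:mom}
\|\ip z\delta\|_t\le C\sigma t^{1/2}\|z\|,\qquad \sup_{\mathsf x}\|\delta(\mathsf x)\|_t\le C\sigma(\Lambda t)^{1/2}.
\end{equation}
The same holds for the independent error $\delta'=\wh b_{S'}-b_{S'}$. As $t\ge8$, Fubini's theorem and Markov's inequality give, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:both}
\|\delta\|_{L^8}+\|\delta'\|_{L^8}\le C\sigma(\Lambda t)^{1/2},\qquad|\ip\delta{\delta'}|\le C\sigma^2t\Lambda^{1/2}.
\end{equation}
For the second bound we conditioned on $\delta'$. Taking $S'=S$ and $t=\log n\le x_1$ proves \eqref{eq:L8}. It also proves \eqref{eq:base}, because $\pen(1)\ge J^6x_1\Lambda^{1/2}/n$.

Now take $t=x(T)$, so that $\Lambda t=c(T)$. Use \eqref{eq:both} for $S'=S$ and $S'=S\cup T$, and use \eqref{eq:chernoff} for the last fold on $V_{S\cup T}$. The triangle inequality gives \eqref{eq:gain}.

By \eqref{eq:dr} and orthogonality,
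\begin{equation}\label{eq:mean}
PH(\wh p_{S'},\wh b_{S'})=\psi_{S'}-\ip{\wh p_{S'}-p_{S'}}{\wh b_{S'}-b_{S'}}.
\end{equation}
Hence the mean of $\wh I_S(T)$ given the fits is within $C\sigma^2t^{1/2}c(T)^{1/2}$ of $\psi_{S\cup T}-\psi_S$. The function averaged in $\wh I_S(T)$ is
\[
(\wh p_{S\cup T}-\wh p_S)(h_3-w\wh b_{S\cup T})+(\wh b_{S\cup T}-\wh b_S)(h_2-w\wh p_S).
\]
In each product, the two factors are fitted on disjoint folds. Condition on the first factor and use it as $z$ in \eqref{eq:ros}. By \eqref{eq:mom}, the second factor has $L\le C$. By \eqref{eq:both}, $\|z\|\le g_S(T)^{1/2}+C\sigma c(T)^{1/2}$. Markov's inequality now gives \eqref{eq:inc}.\qed

\subsection{Proof of Lemma~\ref{lem:sat}}

Put $\lambda_j=1+j/J$, $\gamma=1/(2J)$ and $\vartheta=\gamma/40$. Condition on the rounds before $j$, and suppose that $q(S_{j-1})\le2Q$. Write $g$ and $\wh g$ for the gains at $S_{j-1}$. Every $T$ with $q(T)\le J/2$ has $|T|\le r/2$ and $c(T)\le n/J^7$. Thus \eqref{eq:gain} and \eqref{eq:kraft} show that, with probability at least $1-C/n$, all such $T$ satisfy
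\begin{equation}\label{eq:good}
|\wh g(T)^{1/2}-g(T)^{1/2}|\le CJ^{-5/2}q(T)^{1/2}\le\vartheta q(T)^{1/2}.
\end{equation}
The empty set has criterion value zero, so $q(T_j)\le\wh g(T_j)$. With \eqref{eq:good} this gives $q(T_j)\le2g(T_j)$. The gains of successive rounds sum to at most $Q$. By induction, with probability at least $1-CJ/n$, \eqref{eq:good} holds in every round and $\sum_jq(T_j)\le2Q$. We work on this event.

Define the excess after round $j$ by
\[
\mathcal R_j=\max_T\{g_{S_j}(T)-(\lambda_j+\gamma)q(T)\}\ge0,
\]
where $T$ ranges over all subsets. We have $\mathcal R_0\le Q$, and we claim that $\mathcal R_j\le\mathcal R_{j-1}/2$.

Write $\mathcal R=\mathcal R_{j-1}$. Since $\lambda_{j-1}+\gamma=\lambda_j-\gamma$,
\begin{equation}\label{eq:excess}
g(T)\le\mathcal R+(\lambda_j-\gamma)q(T)\le\mathcal R+2q(T)\quad\text{for all }T.
\end{equation}
For $q(T)\le J/2$, it follows from \eqref{eq:good} and \eqref{eq:excess} that
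\begin{equation}\label{eq:add}
|\wh g(T)-g(T)|\le\vartheta\{g(T)+q(T)\}+\vartheta^2q(T)\le\vartheta\{\mathcal R+4q(T)\}.
\end{equation}
In particular,
\[
0\le\wh g(T_j)-\lambda_jq(T_j)\le(1+\vartheta)\mathcal R-(\gamma-4\vartheta)q(T_j),
\]
so $q(T_j)\le2\mathcal R/\gamma$.

Take any $T$ and put $T'=T_j\cup T$. Then $g_{S_j}(T)=g(T')-g(T_j)$ and $q(T')\le q(T_j)+q(T)$. If $q(T')>J/2$, then $q(T)>J/2-2Q\ge Q\ge g_{S_j}(T)$, so $T$ makes no positive contribution to $\mathcal R_j$. Otherwise $T'$ was a competitor in round $j$, and $\wh g(T')-\wh g(T_j)\le\lambda_jq(T)$. Applying \eqref{eq:add} twice gives
\begin{align*}
g_{S_j}(T)&\le(\lambda_j+4\vartheta)q(T)+2\vartheta\mathcal R+8\vartheta q(T_j)\\
&\le(\lambda_j+\gamma)q(T)+(2\vartheta+16\vartheta/\gamma)\mathcal R
\le(\lambda_j+\gamma)q(T)+\mathcal R/2 .
\end{align*}
This proves the claim, so $\mathcal R_J\le Q/n$. Every nonempty $T$ has $q(T)\ge J^8/n$. Therefore $g_{\wh S}(T)\le(2+\gamma)q(T)+Q/n\le3q(T)$. Finally, $q(\wh S)\le2Q$ implies $|\wh S|\le r-1$.\qed

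\subsection{Proof of Theorem~\ref{thm:oracle}}

Condition on Step 1, and suppose that the conclusion of Lemma~\ref{lem:sat} holds. Each $T=\{m,m'\}$ satisfies the conditions of Lemma~\ref{lem:acc}. Moreover, $g_{\wh S}(T)\le3q(T)$ and $\sigma^2c(T)\le q(T)$. Let $\bar m=\max(m,m')$. Monotonicity of the weights and prices gives $x(T)q(T)\le4x_{\bar m}q_{\bar m}$. By \eqref{eq:inc} and \eqref{eq:kraft}, with probability at least $1-C/n$, all pairs satisfy
\[
|\wh I_{\wh S}(T)-(\psi_{\wh S\cup T}-\psi_{\wh S})|\le C\sigma(x_{\bar m}q_{\bar m})^{1/2}\le\pen(m)+\pen(m').
\]
Put $\Delta=\psi-\psi_{\wh S}$ and fix a model $m_0$. Since $|\wh S\cup\{m_0,m\}|\le r+1$, for every $m$ we have
\[
|\wh I_{\wh S}(\{m_0,m\})-\Delta|\le B_r(m_0)+\pen(m_0)+\pen(m).
\]
Choosing $m_0$ in the outer minimum of Step 2 gives $\wh\Delta\le\Delta+B_r(m_0)+2\pen(m_0)$. Choosing $m_0$ in each inner maximum gives $\wh\Delta\ge\Delta-B_r(m_0)-2\pen(m_0)$.

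Identity \eqref{eq:mean} holds under both (a) and (b), and gives
\[
E(\wh\psi\mid\cA)-\psi=\wh\Delta-\Delta-\ip{\wh p-p_{\wh S}}{\wh b-b_{\wh S}}.
\]
The bias bound follows from \eqref{eq:base} and $\pen(1)\le\pen(m_0)$.

Under either condition, $p_{\wh S}$ and $b_{\wh S}$ have $L^8$ norm at most $C$. By \eqref{eq:L8}, so do $\wh p$ and $\wh b$. H\"older's inequality gives $\|H(\wh p,\wh b)\|_{L^4}\le C$, and hence the variance bound.\qed

\subsection{Proofs of Proposition~\ref{prop:no} and Theorem~\ref{thm:lower}}

We use the second moment method for mixtures, as in detection problems for regression \citep{itv}. Suppose that two priors give $\psi$ constant values $2\rho$ apart, and that the corresponding laws of the sample are within $1/4$ in total variation. Then every estimator has error at least $\rho$ with probability at least $3/8$ under one of the priors. A $\chi^2$ divergence of at most $1/4$ suffices for this.

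Let $\xi$ be a standard normal vector and $\eta$ a standard normal scalar. For $|\theta|<1$, let $L_\theta$ be the likelihood ratio of the Gaussian law with $\cov(\xi,\eta)=\theta$ to the law under which they are independent. With normalized Hermite polynomials $\mathsf h_j$, Mehler's expansion is $L_\theta=\sum_j|\theta|^j\mathsf h_j(\theta^\top\xi/|\theta|)\mathsf h_j(\eta)$. Under independence it gives $E(L_\theta L_{\theta'})=(1-\theta^\top\theta')^{-1}$. For $n$ observations and a prior on $\theta$, the divergence of the mixture is therefore
\begin{equation}\label{eq:chi}
\chi^2=E(1-\theta^\top\theta')^{-n}-1,
\end{equation}
where $\theta,\theta'$ are independent draws. We will use $(1-u)^{-n}\le e^{2n|u|}$ for $|u|\le1/2$.

All laws below are centered Gaussian, $X$ has identity covariance, and $A$ and $Y$ have variance one. The moment conditions hold with $\kappa=2$.

\emph{A hidden component.} Let $X$ contain a block $W\in\mathbb R^\ell$ that is independent of all other variables under $P$. For a unit vector $u$, let $P_u$ have the same covariances except that $\cov(W,A)=\alpha u$ and $\cov(W,Y)=\beta u$. Suppose that $P_u$ is nonsingular. The regression of $u^\top W$ on the variables other than $W$ is $\varrho\eta$, where $\eta$ is standard normal and $0\le\varrho<1$. Neither $\eta$ nor $\varrho$ depends on $u$ or $\ell$, and $dP_u/dP=L_{\varrho u}(W,\eta)$. Draw $u$ uniformly from the sphere. As $\ell\to\infty$, we have $u^\top u'\to0$ in probability, so \eqref{eq:chi} tends to zero by bounded convergence. The mixture law of the sample thus converges in total variation to its law under $P$.

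\emph{Proposition~\ref{prop:no}.} Let $X=(Z_1,Z_2,W)$ and $V_m=\mathrm{span}(Z_m)$. Under $P$, let $\cov(Z_1,A)=1/2$ and $\cov(Z_1,Y)=1/4$, with all other covariances zero. Then $\psi=\psi_1=1/8$ and $\psi_2=0$. Add a hidden component with $\alpha=1/2$ and $\beta=-1/4$. The squared Frobenius norm of the cross-covariance between $X$ and $(A,Y)$ is $5/8<1$, so the new law is nonsingular. It has $\psi=0=\psi_2$. Taking $\ell$ large proves the proposition.

For Theorem~\ref{thm:lower}, we give one library for each term of \eqref{eq:rate} and use the library belonging to the largest term. Put $x=\log M$.

\emph{The first term.} Let $X$ be scalar, let every model be its span, and let $\cov(X,A)=1/2$. Compare an independent $Y$ with $Y=\tau X+(1-\tau^2)^{1/2}Z$, where $Z$ is independent noise and $\tau^2=1/(10n)$. All stable biases vanish. The values of $\psi$ differ by $\tau/2$, and $\chi^2\le e^{1/5}-1<1/4$.

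\emph{The second term.} Let $X$ have $M$ blocks of size $d$, and let $V_m$ be the span of block $m$. Under the null, $X$, $A$ and $Y$ are independent. Under the alternative, $\eta=(A+Y)/\sqrt2$ has $\cov(X,\eta)=\theta$, while $(A-Y)/\sqrt2$ remains standard normal and independent of $(X,\eta)$. The vector $\theta$ is supported on a uniformly chosen block, where its entries are independent symmetric signs times $\tau/d^{1/2}$. We take
\[
\tau^2=\max\{x,(dx)^{1/2}\}/(8n)\le1/8 .
\]
Here $p=b=\theta^\top X/\sqrt2$ belongs to one model, whose stable bias is zero, and $\psi=\tau^2/2$.

Two draws of $\theta$ are orthogonal unless their blocks agree. Given agreement, $E\exp(2n|\theta^\top\theta'|)$ is at most $e^{2n\tau^2}=e^{x/4}$ if $d\le x$. If $d>x$, it is at most $2e^{2n^2\tau^4/d}=2e^{x/32}$. Hence $\chi^2\le2M^{-3/4}\le1/4$, and we may take $\rho=\tau^2/4$.

\emph{The third term.} Let $r<\infty$ and $X=(Z,\xi_1,\ldots,\xi_M,W)$. Put
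\[
V_m=\mathrm{span}(\xi_m+aZ),\qquad a^2=\frac{\varepsilon}{2(r+1)},\qquad\tau^2=\frac{x}{8n},\qquad\rho=\frac{\tau a}4 .
\]
Under $P_0$, the only nonzero covariance between distinct variables is $\cov(Z,A)=1/2$. Then $b=0$, so $\psi$ and all stable biases vanish. Let $P_m$ also have $\cov(\xi_m,Y)=\tau$. By \eqref{eq:chi}, the uniform mixture over $m$ has $\chi^2\le M^{-3/4}\le1/8$. Its total variation distance from the null is therefore below $1/5$.

Add to each $P_m$ a hidden component with $\alpha=1/2$ and $\beta=\tau a$. The squared Frobenius norm of the cross-covariance is $1/2+\tau^2+\tau^2a^2\le3/4$, so the law is nonsingular. For large $\ell$, the total variation distance remains below $1/4$. Under the resulting alternatives,
\[
p=(Z+u^\top W)/2,\qquad b=\tau(\xi_m+a\,u^\top W),\qquad\psi=2\rho.
\]
The projection of $Z$ on $V_S$ is $a(1+|S|a^2)^{-1}\sum_{j\in S}(\xi_j+aZ)$. For $m\in S$ this gives
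\[
\psi_S=\ip{p_S}b=\frac{2\rho}{1+|S|a^2}.
\]
Thus $B_r(m)\le2\rho(r+1)a^2=\varepsilon\rho$. Since $\rho\ge c_\varepsilon\{x/(rn)\}^{1/2}$, the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Condition on $\cA$, on the event used in the proof of Theorem~\ref{thm:oracle}. The conditional bias is $o(n^{-1/2})$, and $H(\wh p,\wh b)$ has a bounded fourth moment. By \eqref{eq:L8} and H\"older's inequality,
\[
\|H(\wh p,\wh b)-H(p_{\wh S},b_{\wh S})\|_{L^2}\le CJ^{-1/2}.
\]
As $\wh S$ is saturated, the variance of $H(\wh p,\wh b)$ is eventually at least $1/(2\kappa)$. The Berry--Esseen theorem applies to its average over the estimation sample, and Chebyshev's inequality shows that $\wh v$ is ratio consistent. Both statements are uniform over the conditioning event, whose probability tends to one. This proves the normal limit.

For every $m$, saturation gives
\[
\|p-p_{\wh S}\|^2\le\|p-p_{\wh S\cup\{m\}}\|^2+g_{\wh S}(\{m\})\le\|p-p_m\|^2+3q_m,
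\]
and likewise for $b$. Under the additional hypothesis, $\wh p-p$ and $\wh b-b$ therefore tend to zero in $L^2$. They are bounded in $L^8$, so they also tend to zero in $L^4$. Hence $H(\wh p,\wh b)-H(p,b)\to0$ in $L^2$. Chebyshev's inequality and the bias bound give $\wh\psi=\PP_{n_1}H(p,b)+o_P(n^{-1/2})$. Since $n_1/n\to1$, we may replace this average by the full sample average.\qed

\subsection{Proof of Corollary~\ref{cor:sparse}}

The weights satisfy $\sum_me^{-x_m}\le n^{-1}\sum_{j\ge0}K^j(2K)^{-j-1}\le1/n$. Assumptions~\ref{as:h} and \ref{as:V}(a) hold with a larger $\kappa$. By the growth condition, the model $m_0$ of the confounders eventually belongs to the library and has $\pen(m_0)=o(n^{-1/2})$.

Let $m_0\in S$. Then $V_S$ is spanned by the constant, $X_C$, some coordinates of $X_I$ and some coordinates of $\xi$. Let $\phi^\perp(\xi)$ be the residual from the unweighted projection of $\phi(\xi)$ on the constant and those coordinates of $\xi$. It has mean zero, and $b-\phi^\perp\in V_S$.

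The propensity score is a function of $(X_C,X_I)$, which is independent of $\xi$. Hence $\ip f{\phi^\perp}=0$ for every square-integrable function $f$ of $(X_C,X_I)$. For each included coordinate $\xi_i$, we also have $\ip{\xi_i}{\phi^\perp}=E(A)E(\xi_i\phi^\perp)=0$. It follows that $b-b_S=\phi^\perp$ and
\[
\psi-\psi_S=\ip{p-p_S}{b-b_S}=\ip p{\phi^\perp}=0 .
\]
Thus $B_\infty(m_0)=0$.

It remains to check the variance condition. The projection of $p$ on the constants has squared norm $1/E(A)\ge1$, and the price of the constant model tends to zero. Every saturated $S$ therefore has $\|p_S\|^2\ge1/2$ for large $n$. Conditioning on $(A,X)$ gives
\[
\var\{H(p_S,b_S)\}\ge E\{Ap_S^2\,\var(Y\mid A=1,X)\}\ge1/(2\kappa).
\]
Theorems~\ref{thm:oracle} and \ref{thm:clt} complete the proof.\qed

\end{document}
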